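\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\newcommand{\Reg}[1]{\texttt{Reg-#1}}
\DeclareMathOperator{\kl}{kl}

\title{A Short Proof of the Online Learning Guarantees for the\\
Dynamic Vickrey-Clarke-Groves Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leon and Etesami designed an algorithm that learns the dynamic
Vickrey-Clarke-Groves (VCG) mechanism in an unknown average-reward Markov
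decision process (MDP). Their main theorem bounds the social welfare regret,
the seller's regret and the bidders' regret, and asserts approximate
efficiency, individual rationality and truthfulness. We give a short proof of
all six statements, for the same algorithm and with the same rates. The proof
compares the learner with one fixed mechanism: VCG restricted to the occupancy
measures that put mass at least $\delta$ on every state-action pair. A
contraction lemma and a concentration lemma give a one-line comparison for
each round, and all six statements follow by summing it.
\end{abstract}

\section{Introduction}

A seller who wants to allocate goods efficiently must persuade the bidders to
reveal their values. The VCG mechanism \cite{vickrey,clarke,groves} does this
with prices that leave each bidder exactly her marginal contribution to the
social welfare. The contribution is nonnegative, and no false bid earns her
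more. When auctions are repeated in an evolving and unknown market, the seller
has to learn the allocation and the prices while he runs the mechanism.

Leon and Etesami \cite{LE} solve this problem for a market that is never
reset, with an algorithm called \texttt{IHMDP-VCG}. Their analysis uses eleven
lemmas and five separate arguments: three for the regrets, one for individual
rationality and one for truthfulness. It passes through the true stationary
distributions of the executed policy and of $n$ policies that are never
executed. For truthfulness, it compares the confidence sets and optimizers of
two different runs.

In this paper, we replace the five arguments by one. To force exploration, the
algorithm only considers occupancy measures whose entries are at least
$\delta$. Let $V_\delta(f)$ be the best long-run average of a payoff $f$ under
this restriction in the true MDP. We show that, up to a small error, each
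round yields at most $V_\delta(f)$ for \emph{every} $f$, with equality for the
$f$ that the algorithm optimizes. The learner therefore behaves like the VCG
mechanism with value function $V_\delta$, and the classical reasoning about
marginal contributions applies. Our contributions are as follows:
\begin{itemize}
\item We derive the whole main theorem of \cite{LE} from this comparison and
two lemmas. The proof never refers to the stationary distribution of a learned
policy. Each run is compared with a fixed number rather than with another run,
and the seller's regret follows by subtraction.
\item The two lemmas also complete two steps of the original argument. The
truthfulness proof in \cite{LE} treats the true occupancy measure of a learned
policy as feasible for the learner, although its entries may fall below
$\delta$. Lemma~\ref{lem:balance}(b) provides a feasible substitute. Also, the
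confidence sets are justified in \cite{LE} by an inequality for a fixed sample
size, whereas Lemma~\ref{lem:good} accounts for the random number of visits.
\end{itemize}

\subsection*{Related Works}

The dynamic pivot mechanism is due to Bergemann and V\"alim\"aki \cite{BV}.
Learning VCG mechanisms is studied for bandits in \cite{kandasamy} and for
episodic MDPs in \cite{qiu}. Like \cite{LE}, these works express a bidder's
utility as a difference of two welfare values, and we do the same. The closest
work is \cite{LE}, and we know of no other proof of its theorem. We take from
it the model, the algorithm, and three elementary observations that we
reprove: the kernel is a contraction, every episode visits every state-action
pair, and there are $\Oh((\alpha\delta T)^{2/3})$ episodes. Shrunk occupancy
polytopes are also used for stochastic games \cite{etesami24,etesami26}.

The fact that VCG stays truthful when it optimizes over a fixed subset of the
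outcomes is the maximal-in-range principle of Nisan and Ronen \cite{NR}. The
recursion in Lemma~\ref{lem:balance}(a) is standard in online MDPs \cite{EKM}.
Abbasi-Yadkori, Bartlett and Malek \cite[Lemma~2]{ABM} show that a nearly
balanced flow is close to an occupancy measure. Lemma~\ref{lem:balance}(b) is
a variant that preserves the lower bound $\delta$, and is an explicit instance
of Hoffman's error bound \cite{hoffman}. For concentration we use a
Chernoff-type inequality of Garivier \cite{garivier}.

\medskip
\noindent\textbf{Notation:}
We write $[n]=\{1,\dots,n\}$, $S=|\states|$ and $A=|\actions|$. Inequalities
between functions hold entrywise. Unless stated otherwise, the constants in
$\Oh(\cdot)$ are absolute.

\section{Problem Formulation}

There are $n$ bidders and a seller, who is player $0$. The market has a finite
set of states $\states$, a finite set of allocations $\actions$, and a
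transition kernel $P$. Player $j$ has a mean reward
$r_j:\states\times\actions\to[0,c_j]$, where $c_0=c_{\max}$ and $c_i=1$ for
$i\in[n]$. The seller knows neither $P$ nor the $r_j$. Put
\[
R=\sum_{j=0}^n r_j,\qquad R_{-i}=R-r_i,\qquad M=n+c_{\max}.
\]

\begin{assum}\label{as:alpha}
Every transition probability satisfies $P(s'|s,a)\ge\alpha$, where $\alpha>0$.
\end{assum}
In particular, $\alpha S\le1$.

In round $t$, the seller sees the state $s^t$, selects an allocation $a^t$,
and charges bidder $i$ an amount $p_i^t$. Player $j$ receives a reward
$r_j^t\in[0,c_j]$, drawn afresh from a distribution that depends only on
$(s^t,a^t)$ and has mean $r_j(s^t,a^t)$. Bidder $i$ then reports a number
$b_i^t\in[0,1]$, which may depend on the entire past, and the seller records
$b_0^t=r_0^t$. Finally, $s^{t+1}$ is drawn afresh from $P(\cdot|s^t,a^t)$. The
utilities and the welfare of the round are
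\[
u_i^t=r_i^t-p_i^t\quad(i\in[n]),\qquad
u_0^t=r_0^t+\sum_{i=1}^np_i^t,\qquad
R^t=\sum_{j=0}^nr_j^t=\sum_{j=0}^nu_j^t .
\]
A player is \emph{truthful} if $b_j^t=r_j^t$ for all $t$, and
\emph{stationary} if each report is a fresh draw from a distribution that
depends only on $(s^t,a^t)$. In the latter case, $b_j(s,a)$ denotes the mean
report. Truthful players, including the seller, are stationary with $b_j=r_j$.

\section{Preliminaries}

Throughout, fix $\epsilon\in(0,1)$ and $0<\delta\le\epsilon\alpha/A$. For a
distribution $\rho$ on $\states\times\actions$, define
\[
\nu_\rho(s)=\sum_a\rho(s,a),\qquad
(\rho P)(s')=\sum_{s,a}\rho(s,a)P(s'|s,a),\qquad
\eta(\rho)=\norm{\rho P-\nu_\rho}.
\]
Thus $\eta(\rho)$ measures how far $\rho$ is from conserving flow. If
$\rho\ge\delta$, it induces the policy
$\pi_\rho(a|s)=\rho(s,a)/\nu_\rho(s)\ge\delta$. For a kernel $P'$ and
$\theta\in\{0,\delta\}$, let $\Delta_\theta(P')$ be the set of distributions
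$\rho\ge\theta$ with $\rho P'=\nu_\rho$, and put
\[
V_\theta(f)=\max_{\rho\in\Delta_\theta(P)}\ip{\rho}{f}.
\]
Under Assumption~\ref{as:alpha}, $\Delta_0(P)$ is the set of occupancy
measures of the stationary policies, and $V_0(f)$ is the optimal long-run
average of $f$ \cite{altman}.

The occupancy measure $\rho^{\rm u}$ of the uniform policy is at least
$\alpha/A$. Hence $(1-\epsilon)\rho+\epsilon\rho^{\rm u}\in\Delta_\delta(P)$
for every $\rho\in\Delta_0(P)$, and so
\begin{equation}\label{eq:shrink}
0\le V_0(f)-V_\delta(f)\le\epsilon M\qquad\text{whenever }0\le f\le M.
\end{equation}

The first lemma says that a nearly balanced $\rho$ is close both to the
process that it generates and to the shrunk polytope $\Delta_\delta(P)$. The
lemmas are proved in Appendix~\ref{ap:lemmas}.

\begin{lem}\label{lem:balance}
Let $\rho\ge\delta$ be a distribution on $\states\times\actions$.
\begin{enumerate}
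\item[(a)] If $x^1,x^2,\dots$ are the laws of the successive state-action
pairs when $\pi_\rho$ is run from any state, then
$\sum_{t=1}^m\norm{x^t-\rho}\le(2+m\,\eta(\rho))/(\alpha S)$ for every $m$.
\item[(b)] Some $\rho'\in\Delta_\delta(P)$ satisfies
$\norm{\rho'-\rho}\le\eta(\rho)/(\alpha S)$.
\end{enumerate}
\end{lem}

\section{Offline VCG Mechanism With Known MDP}

The benchmark is the infinite-horizon VCG mechanism of \cite{LE}. It runs a
policy that attains $V_0(R)$ and charges bidder $i$ the price
$V_0(R_{-i})-R_{-i}(s,a)$ at $(s,a)$. Its long-run welfare and utilities are
therefore
\begin{equation}\label{eq:bench}
w^*=V_0(R),\qquad u_i^*=V_0(R)-V_0(R_{-i})\quad(i\in[n]),\qquad
u_0^*=w^*-\sum_{i=1}^nu_i^*.
\end{equation}

\section{Online Learning for the VCG Mechanism With Unknown MDP}

We now recall \texttt{IHMDP-VCG}. Its confidence parameter is
$\zeta\in(0,1/3]$, and we write $L_k=\log(ASk/\zeta)\ge1$.

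\subsection{Episodes}

Episode $k$ consists of a mixing phase of $d^{[k]}$ rounds followed by a
stationary phase of $l^{[k]}$ rounds, where
\[
d^{[k]}=\Big\lceil\frac{\log k}{\alpha S}\Big\rceil,\qquad
l^{[k]}=\Big\lceil\frac{\max\{4,\sqrt k\}\,L_k}{\alpha\delta}\Big\rceil .
\]
Its length is $h_k=d^{[k]}+l^{[k]}=\Oh(\sqrt kL_k/(\alpha\delta))$. The seller
follows the policy induced by a distribution $\hat\rho^{[k]}$ throughout the
episode. He charges nothing in the mixing phase, and charges bidder $i$ the
price $\hat p_i^{[k]}(s^t,a^t)$ in the stationary phase. Initially,
$\hat\rho^{[1]}$ is uniform and $\hat p_i^{[1]}=1$.

\subsection{Confidence Sets}

At the end of episode $k$, let $N=N^{[k]}(s,a)$ be the number of visits to
$(s,a)$ so far, and let $N'=\max\{1,N-1\}$. Let $\bar P^{[k]}(s'|s,a)$ and
$\bar r_j^{[k]}(s,a)$ be the transition frequency and the average report of
player $j$ over those visits (zero if $N=0$). The confidence radii are
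\[
\sigma^{[k]}(s,a,s')=2\sqrt{\frac{\bar P^{[k]}(s'|s,a)L_k}{N'}}
+\frac{14L_k}{3N'},\qquad
\beta^{[k]}(s,a)=\sqrt{\frac{2\log(ASkn/\zeta)}{\max\{1,N\}}}.
\]
The set $\cP^{[k]}$ consists of the kernels $P'$ with
$|P'-\bar P^{[m]}|\le\sigma^{[m]}$ for all $m\le k$.\footnote{The constraint
is printed in \cite{LE} without the absolute value. Our proof also covers that
reading, since the $\ell_1$ distance between two distributions is twice the
sum of the positive parts of their difference.} The reward bounds are
\[
\hat r_j^{[k]}=\min\{c_j,\ \bar r_j^{[k]}+c_j\beta^{[k]}\},\qquad
\check r_j^{[k]}=\max\{0,\ \bar r_j^{[k]}-c_j\beta^{[k]}\}.
\]
Their sums over all players are denoted by $\hat R^{[k]}$ and
$\check R^{[k]}$, and a subscript $-i$ omits bidder $i$.

\subsection{Policy Update}

Let $Q^{[k]}=\bigcup_{P'\in\cP^{[k]}}\Delta_\delta(P')$ and
$\hat V^{[k]}(f)=\max_{\rho\in Q^{[k]}}\ip{\rho}{f}$. This is the linear
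program of \cite{LE}, which is written there in the variables
$q(s,a,s')=\rho(s,a)P'(s'|s,a)$. The seller sets
\begin{equation}\label{eq:update}
\hat\rho^{[k+1]}\in\operatorname*{arg\,max}_{\rho\in Q^{[k]}}
\ip{\rho}{\hat R^{[k]}},\qquad
\hat p_i^{[k+1]}(s,a)=\hat V^{[k]}(\hat R^{[k]}_{-i})
-\check R^{[k]}_{-i}(s,a).
\end{equation}
For definiteness, he keeps the previous policy and prices if $Q^{[k]}$ is
empty. This never happens on the event of the next lemma.

\begin{lem}\label{lem:good}
For any bidding strategies, with probability at least
$1-\Oh(\zeta^2\log^2\frac1{\delta\zeta})$, the following hold for all $k\ge1$:
\begin{enumerate}
\item[(a)] $\Delta_\delta(P)\subseteq Q^{[k]}$, and
$\eta(\rho)=\Oh(\sqrt{SL_k/k})$ for every $\rho\in Q^{[k]}$.
\item[(b)] $\hat R^{[k]}-\check R^{[k]}=\Oh(M\sqrt{\log(ASkn/\zeta)/k})$, and
$\check r_j^{[k]}\le b_j\le\hat r_j^{[k]}$ for every stationary player $j$.
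\end{enumerate}
\end{lem}

\section{Main Results}

Let $k(t)$ be the episode that contains round $t$. Let $\E_k$ denote
expectation given the history before the first action of episode $k$,
including the state in which that action is taken. Define
\[
U_j(T)=\sum_{t=1}^T\E_{k(t)}[u_j^t],\qquad
W(T)=\sum_{t=1}^T\E_{k(t)}[R^t],
\]
and
\begin{gather*}
\Reg{SW}(T)=Tw^*-W(T),\qquad \Reg{SELL}(T)=Tu_0^*-U_0(T),\\
\Reg{BID}(T)=\sum_{i=1}^n\big(Tu_i^*-U_i(T)\big).
\end{gather*}
The theorem in \cite{LE} bounds expected payoffs with high probability. Its
proof takes the expectations conditionally on the start of each episode, and
our definition makes this explicit. Corollary~\ref{cor:real} covers the
realized payoffs. Finally, put
\[
B(T)=\alpha^{-4/3}\delta^{-1/3}S^{-1/2}\,T^{2/3}\log^{3/2}(ASTn/\zeta).
\]

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:alpha} hold, let $\epsilon\in(0,1)$, and run
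\texttt{IHMDP-VCG} with $0<\delta\le\epsilon\alpha/A$. For any bidding
strategies, with probability at least
$1-\Oh(\zeta^2\log^2\frac1{\delta\zeta})$, the following hold for all
$T\ge1/(\alpha\delta)$:
\begin{enumerate}
\item If all bidders are truthful, then
$|\Reg{SW}(T)|=\Oh\big(M(\epsilon T+B(T))\big)$.
\item If all bidders are truthful, then
$|\Reg{SELL}(T)|=\Oh\big(nM(\epsilon T+B(T))\big)$.
\item If all bidders are truthful, then
$|\Reg{BID}(T)|=\Oh\big(nM(\epsilon T+B(T))\big)$.
\item \emph{(Approximate efficiency.)} If all bidders are truthful, then
$\lim_{T\to\infty}\Reg{SW}(T)/T\le M\epsilon$.
\item \emph{(Approximate individual rationality.)} If bidder $i$ is truthful,
then $U_i(T)\ge-\Oh(MB(T))$, whatever the other bidders do. Hence
$\liminf_{T\to\infty}U_i(T)/T\ge0$.
\item \emph{(Approximate truthfulness.)} Fix stationary strategies for the
bidders other than $i$. Let $U_i$ refer to a run in which bidder $i$ is
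truthful, and $\tilde U_i$ to a run in which she uses an arbitrary given
strategy. Then $\tilde U_i(T)-U_i(T)\le\Oh(MB(T))$. Hence
$\limsup_{T\to\infty}(\tilde U_i(T)-U_i(T))/T\le0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:real}
Theorem~\ref{thm:main} remains true if $U_j(T)$ and $W(T)$ are replaced by the
realized sums $\sum_{t\le T}u_j^t$ and $\sum_{t\le T}R^t$.
\end{cor}

The proofs are in Appendices~\ref{ap:main} and~\ref{ap:real}.

\begin{rem}
To obtain the main theorem of \cite{LE}, take $\delta=\epsilon\alpha/A$, which
is computed from quantities that the algorithm already uses. As $c_{\max}$ is
a constant in \cite{LE}, we have $M=\Oh(n)$, and the regret bounds are the
ones stated there. Our range of $T$ contains the original range
$T\ge8\log(AS/\zeta)/(\alpha\delta)$.
\end{rem}

\begin{rem}
The failure probability is $o(\zeta)$ as $\zeta\to0$, and in particular it is
$\Oh(\zeta)$, as stated in \cite{LE}. The constant in this last bound is
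absolute when $\zeta\le\log^{-2}(1/\delta)$. For larger $\zeta$, our constant
depends logarithmically on $\delta$, because the visit counts are random.
Giving the algorithm the input $\zeta/\log(e/\delta)$ makes it absolute in all
cases and changes only the logarithm in $B(T)$.
\end{rem}

\section{Conclusion}

The algorithm \texttt{IHMDP-VCG} tracks the VCG mechanism on the shrunk
polytope, and its six guarantees follow from this fact. The same fact explains
why $\epsilon$ appears in the regrets but not in the incentive guarantees:
restricting the range of VCG loses welfare but preserves incentives. A natural
next question is whether Lemma~\ref{lem:balance}, and with it the whole
argument, extends to MDPs that mix only over several steps.

\appendix

\section{Proof of the Lemmas}\label{ap:lemmas}

\subsection{Proof of Lemma~\ref{lem:balance}}

Subtracting $\alpha$ from every entry of $P$ leaves a nonnegative matrix with
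row sums $1-\alpha S$. For distributions $x$ and $y$, the subtraction does not
change $(x-y)P$. Hence
\begin{equation}\label{eq:contract}
\norm{xP-yP}\le(1-\alpha S)\norm{x-y}.
\end{equation}

(a) The distributions $x^{t+1}$ and $\rho$ have state marginals $x^tP$ and
$\nu_\rho$, and both choose the action by $\pi_\rho$. So
\[
\norm{x^{t+1}-\rho}=\norm{x^tP-\nu_\rho}
\le(1-\alpha S)\norm{x^t-\rho}+\eta(\rho).
\]
Sum over $t\le m$, rearrange, and use $\norm{x^1-\rho}\le2$.

(b) Given a distribution $y\ge\delta$, form $y^+$ by changing the mass of each
state $s$ from $\nu_y(s)$ to $(yP)(s)$, either only raising or only lowering
the entries $y(s,\cdot)$. We can keep $y^+\ge\delta$ because
$(yP)(s)\ge\alpha\ge A\delta$. Then $\nu_{y^+}=yP$, so by \eqref{eq:contract},
\[
\norm{y^+-y}=\eta(y),\qquad
\eta(y^+)=\norm{y^+P-yP}\le(1-\alpha S)\,\eta(y).
\]
Iterate from $y=\rho$. The steps have total length at most
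$\eta(\rho)/(\alpha S)$, so the iterates converge to a distribution
$\rho'\ge\delta$ within that distance of $\rho$, and $\eta(\rho')=0$. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

We use the following inequality \cite[Theorem~1 and Eq.~(5)]{garivier}. Let
$\bar X_m$ be the average of the first $m$ terms of an i.i.d.\ sequence in
$[0,1]$ with mean $\mu$. For $\ell>1$ and an integer $\tau\ge2$,
\begin{equation}\label{eq:kl}
\mathbb P\big(\exists\,m\le\tau:\ m\kl(\bar X_m,\mu)\ge\ell\big)
\le2e\lceil\ell\log\tau\rceil e^{-\ell}.
\end{equation}
Here $\kl(y,\mu)=\int_y^\mu\frac{z-y}{z(1-z)}\,dz$ is the binary relative
entropy. With $D=|y-\mu|$, the denominator is at most $1/4$ and at most $y+D$.
Thus $m\kl(y,\mu)<\ell$ implies $D^2\le\ell/(2m)$ and $D^2\le2(y+D)\ell/m$,
and therefore
\begin{equation}\label{eq:dev}
D\le\sqrt{\ell/(2m)}\qquad\text{and}\qquad D\le\sqrt{2y\ell/m}+2\ell/m.
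\end{equation}

Fix $k$, let $\tau$ be the last round of episode $k$, and put
$\lambda_k=\log(k/(\delta\zeta))$. Since $AS\le A/\alpha\le1/\delta$, both
$L_k$ and $\log\tau$ are $\Oh(\lambda_k)$. In each round after the first, a
given pair $(s,a)$ occurs with conditional probability at least
$\alpha\delta$, whatever the bids. So episode $k$ misses it with probability
at most $(1-\alpha\delta)^{l^{[k]}-1}\le e^{-3L_k}$.

The transitions observed at successive visits to $(s,a)$ are i.i.d., and so
are the reports of a stationary player. Apply \eqref{eq:kl} with $\ell=2L_k$
to the $S^2A$ sequences of transition indicators. Apply it with
$\ell=2\log(ASkn/\zeta)$ to the at most $(n+1)SA$ sequences of stationary
reports, scaled to $[0,1]$. Together with the missed pairs, the bad events for
episode $k$ have probability $\Oh(\zeta^2\lambda_k^2/k^2)$. The sum over $k$
is $\Oh(\zeta^2\lambda_1^2)$.

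Suppose that no bad event occurs. Then $N^{[k]}\ge k$, which gives the width
in (b). The first bound in \eqref{eq:dev} gives the rest of (b). The second
gives $|P-\bar P^{[k]}|\le\sigma^{[k]}$ for all $k$, so $P\in\cP^{[k]}$ and
$\Delta_\delta(P)\subseteq Q^{[k]}$. Finally, let $\rho\in\Delta_\delta(P')$
with $P'\in\cP^{[k]}$, and put $z=SL_k/k$. By the Cauchy--Schwarz inequality
and $N'\ge k/2$,
\[
\eta(\rho)=\norm{\rho P-\rho P'}
\le2\max_{s,a}\sum_{s'}\sigma^{[k]}(s,a,s')=\Oh(\sqrt z+z).
\]
Since also $\eta(\rho)\le2$, we get $\eta(\rho)=\Oh(\sqrt z)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Work on the event of Lemma~\ref{lem:good} (in both runs, for item~6). Fix
$T\ge1/(\alpha\delta)$ and put
\[
K=k(T),\qquad \Lambda=\log(ASTn/\zeta),\qquad
\gamma_k=\frac1{\alpha\sqrt S}\sqrt{\frac\Lambda k}\ \ge\ \sqrt{\frac\Lambda k}.
\]
Call a round $t\le T$ \emph{regular} if it lies in the stationary phase of an
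episode $k\ge2$. For such a round, let $x^t$ be the law of $(s^t,a^t)$ under
$\E_k$, and let $\xi_t=\norm{x^t-\hat\rho^{[k]}}+\gamma_k$. For all other
rounds, let $\xi_t=1$. In round $t$, we write $y\lesssim z$ if
$y\le z+\Oh(M\xi_t)$, and $y\approx z$ if $|y-z|=\Oh(M\xi_t)$.

\subsection*{The Comparison in One Round}

Fix a regular round in episode $k$. Write $\hat\rho$ for $\hat\rho^{[k]}$, and
omit the superscript $[k-1]$ from $Q$, $\hat V$, $\hat R$ and $\check R$. By
Lemmas~\ref{lem:good}(a) and~\ref{lem:balance}(b), the set $Q$ contains
$\Delta_\delta(P)$, and each of its points is within $\ell_1$ distance
$\Oh(\gamma_k)$ of $\Delta_\delta(P)$. Hence, for every $f$ with
$0\le f\le M$,
\begin{equation}\label{eq:key}
\boxed{\ \ip{x^t}{f}\approx\ip{\hat\rho}{f}\le\hat V(f)\approx V_\delta(f).\ }
\end{equation}
By \eqref{eq:update}, the inequality is an equality for $f=\hat R$. All four
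terms are $1$-Lipschitz in $f$ for the supremum norm, and
$\check R\approx\hat R$ by Lemma~\ref{lem:good}(b). Therefore
$\ip{x^t}{f}\approx V_\delta(f)$ whenever $\check R\le f\le\hat R$. Taking
$f=R$ gives
\begin{equation}\label{eq:welfare}
\E_k[R^t]\approx V_\delta(R)\qquad\text{if all bidders are truthful.}
\end{equation}

For a payoff function $g$, define the marginal contribution of bidder $i$ by
\[
G_i(g)=V_\delta(r_i+g)-V_\delta(g)\in[0,1].
\]
Let $\check R_{-i}\le g\le\hat R_{-i}$. Then
$\check R_{-i}\approx g\approx\hat R_{-i}$, so \eqref{eq:update} and
\eqref{eq:key} give $\hat p_i^{[k]}\approx V_\delta(g)-g$. It follows that
$\E_k[u_i^t]\approx\ip{x^t}{r_i+g}-V_\delta(g)$. Now apply \eqref{eq:key} to
$f=r_i+g$, which lies between $\check R$ and $\hat R$ if bidder $i$ is
truthful:
\begin{equation}\label{eq:utility}
\E_k[u_i^t]\lesssim G_i(g)\ \text{ always,}\qquad
\E_k[u_i^t]\approx G_i(g)\ \text{ if bidder $i$ is truthful.}
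\end{equation}
In a round that is not regular, \eqref{eq:welfare} and \eqref{eq:utility} hold
for every $g$, because $\xi_t=1$, $0\le R^t\le M$ and $|u_i^t|\le1$.

\subsection*{The Total Error}

Each episode $k\le K$ has $\Oh(\Lambda/(\alpha\delta))$ rounds that are not
regular, namely $l^{[1]}$ if $k=1$ and $d^{[k]}$ otherwise. By
Lemmas~\ref{lem:balance}(a) and~\ref{lem:good}(a), its regular rounds
contribute at most $2/(\alpha S)+\Oh(h_k\gamma_k)$ to $\sum_t\xi_t$. Since
$\alpha\sqrt S\le1$, each of these terms is $\Oh(\kappa)$, where
$\kappa=\Lambda^{3/2}/(\alpha^2\delta\sqrt S)$. Moreover,
$T\ge\sum_{k<K}\sqrt k/(\alpha\delta)\ge\frac23(K-1)^{3/2}/(\alpha\delta)$,
so $K\le3(\alpha\delta T)^{2/3}$. Thus
\begin{equation}\label{eq:total}
\sum_{t=1}^T\xi_t=\Oh(K\kappa)=\Oh(B(T)).
\end{equation}
Summing \eqref{eq:welfare} or \eqref{eq:utility} over $t\le T$ therefore costs
an error of $\Oh(MB(T))$, which is $o(T)$.

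\subsection*{Regrets and Approximate Efficiency}

If all bidders are truthful, Lemma~\ref{lem:good}(b) allows $g=R_{-i}$ in
every round. Hence
\[
W(T)=TV_\delta(R)+\Oh(MB(T)),\qquad
U_i(T)=T\big(V_\delta(R)-V_\delta(R_{-i})\big)+\Oh(MB(T)).
\]
By \eqref{eq:shrink} and \eqref{eq:bench}, the main terms are within
$\epsilon MT$ of $Tw^*$ and $Tu_i^*$. This proves items~1, 3 and~4. Item~2
follows from $\Reg{SELL}=\Reg{SW}-\Reg{BID}$.

\subsection*{Approximate Individual Rationality}

Take $g=\hat R_{-i}$ in each regular round, which is allowed whatever the
other bidders report. Since $G_i\ge0$, summing \eqref{eq:utility} proves
item~5.

\subsection*{Approximate Truthfulness}

Take $g=r_0+\sum_{j\in[n]\setminus\{i\}}b_j$. This function does not depend on
the strategy of bidder $i$, and Lemma~\ref{lem:good}(b) allows it in every
round of either run. Summing \eqref{eq:utility} in each run gives
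\[
\tilde U_i(T)\le TG_i(g)+\Oh(MB(T)),\qquad U_i(T)\ge TG_i(g)-\Oh(MB(T)),
\]
which proves item~6. \qed

\section{Proof of Corollary~\ref{cor:real}}\label{ap:real}

Let $y^t$ be one of the $n+1$ sequences $R^t,u_1^t,\dots,u_n^t$, so that
$|y^t|\le M$. The sums $Z_k=\sum_{t:\,k(t)=k}(y^t-\E_k[y^t])$ are martingale
differences with $|Z_k|\le2Mh_k$, and $h_k$ is deterministic and
nondecreasing. By the Azuma--Hoeffding inequality,
\[
\mathbb P\Big(|Z_1+\dots+Z_m|>4Mh_m\sqrt{m\log(mn/\zeta)}\Big)
\le\frac{2\zeta^2}{m^2n^2}.
\]
The union of these events over all $m$ and all $n+1$ sequences has probability
$\Oh(\zeta^2)$. Outside it, use $m=K-1$ for the episodes before the last (if
any), and the bound $2Mh_K$ for the last. This gives
\[
\Big|\sum_{t=1}^T\big(y^t-\E_{k(t)}[y^t]\big)\Big|
=\Oh\big(Mh_K\sqrt{K\Lambda}\big)=\Oh(MK\kappa)=\Oh(MB(T)),
\]
which is absorbed by the error terms in Appendix~\ref{ap:main}. The seller's
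utility again follows by subtraction. \qed

\end{document}
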